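# Policy Comparison from a Single Deployment: Regret Bounds from Training Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

An organization that replaces the model advising its staff needs to know whether decisions will improve. This is hard to establish when the deployed model is deterministic and staff act on unrecorded information. We show that the randomness of the deployed model's *training run* can serve as an instrument, although it was drawn only once.

We assume that the training pipeline can be rerun, that the cases and proposed model do not depend on the deployed run, and that this run was picked from at most $\kappa$ candidates. On all but a fraction $\eta>0$ of cases, the record must depend on the model only through its binary recommendation for that case. Confounding is unrestricted.

For every pipeline, $K$ reruns yield a finite-sample interval for the change in missed positives. At a fixed confidence level and on uncorrupted logs, it extends at most $O(\sqrt{\kappa/(\eta K)})$ beyond any interval that has the same tolerance $\eta$ and vanishing error probability. This rate is optimal for audits that access the pipeline only through reruns. We also give a necessary and sufficient condition for point identification that is robust to a small fraction of corrupted records.

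## 1 Introduction

Guidance such as the NIST AI Risk Management Framework asks for evidence that a system works before it is deployed [Tabassi, 2023]. Guerdan et al. [2023, 2024] formalize this as a comparison with the confounded status quo that generated the data. They show that much of the uncertainty about two policies cancels in their difference. What remains lies where the policies disagree, and reducing it requires an instrument or an assumption about confounding.

Their examples include a human advised by a model, and the replacement of a scoring system that humans can override. The practical question in these settings is whether the human with the new model will outperform the human with the old one. A deployed model offers no obvious instrument for this question, because it gives the same recommendation whenever it sees the same covariates.

In this work, we use the fact that the deployed model is itself a random draw. A different seed or training sample would have changed some of its recommendations, for reasons unrelated to the cases. There are three obstacles. The draw happens once for the whole population. The dependence between cases is arbitrary and has no formula. The developer may also have tried several seeds and kept a favorite. Under the conditions in Assumption 1, we make three contributions:

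- We construct an *effective propensity* for any training pipeline from black-box reruns (§ 3.1). The number of reruns does not depend on the number of cases or the size of the model.
- We turn it into valid regret bounds, and prove that on uncorrupted logs they are sharp up to an explicit error (§ 3.2). A matching lower bound shows that the number of reruns has the optimal order.
- We characterize when one deployment robustly point identifies the regret (§ 3.3). Stable disagreement between runs suffices for a comparison with the pipeline's majority vote. With bounded VC dimension, audits with vanishing error essentially return the worst-case interval.

## 2 Problem formulation

Consider $n$ cases with measured covariates $X_i$ and unmeasured confounders $U_i$. Write $\langle u,v\rangle=n^{-1}\sum_i u_iv_i$ and $\langle u\rangle=\langle u,1\rangle$. Products and functions of vectors are taken coordinatewise.

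A *pipeline* draws a seed $\omega\sim P$ and returns a model $f_\omega$. The deployed model recommends $Z_i=f_\omega(X_i)\in\{0,1\}$. A proposed model $g$ would recommend $Z_i'=g(X_i)\in\{0,1\}$. Let
$$s_i=1\{Z_i=Z_i'\},\qquad S=\{i:s_i=1\}.$$

A decision-maker who sees recommendation $z$ takes action $D_i(z)\in\{0,1\}$. Let $Y_i=Y_i(1)\in\{0,1\}$ be the label that action 1 would reveal. A *world* is an array $(Y_i,D_i(0),D_i(1))_{i\le n}$. Every such array is allowed, so decisions and labels may depend on $U_i$ in any way.

The status quo $\pi_0$ takes action $D_i=D_i(Z_i)$, and the proposed policy $\pi$ would take $T_i=D_i(Z_i')$. The *clean log* consists of the records $(D_i,O_i)$ with $O_i=D_iY_i$. Our target is the increase in missed positives per case,
$$\Delta=\langle O\rangle-\theta,\qquad \theta=\langle TY\rangle, \tag{1}$$
where $\langle O\rangle$ is read from the log.

For a clean log, $\Delta$ is the numerator $v_{01}-v_{10}$ of the false negative rate (FNR) regret $\Delta/\langle Y\rangle$ in Guerdan et al. [2023]. It determines the sign of that regret and the ratio of the two true positive rates. Replacing $Y$ by $1-Y$ handles false positives, and restricting the cases handles a subgroup.

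Cases in $S$ cancel in (1). For a clean log, this gives the worst-case one step interval
$$-\langle(1-s)(1-D)\rangle\ \le\ \Delta\ \le\ \langle(1-s)O\rangle. \tag{2}$$
Our goal is to narrow (2) as far as training randomness permits.

**Assumption 1.** *(Training instrument) For known $\kappa\ge1$ and $\eta\in(0,1]$:*

1. *Fixed comparison: the cases, the world and $g$ do not depend on the deployed seed.*
2. *Limited selection: the deployed seed has a law $Q\le\kappa P$, which may depend on the world. The auditor can draw independent seeds from $P$ and compute their recommendations.*
3. *Approximate exclusion: the observed log differs from the clean log in at most $\eta n$ records. We call such a log admissible.*

Keeping the best of $\kappa$ independent runs, by any criterion, gives $Q\le\kappa P$. The third condition leaves room for recording errors, spillovers and changes in trust.

An *audit* returns an interval for $\Delta$. It is *$\delta$-valid* for a pipeline if, when $\omega\sim P$, it misses $\Delta$ with probability at most $\delta$ in every world and under every rule that maps seeds to admissible logs. Such an audit may be randomized, know $P$ and $\omega$, and use unlimited computation. Audits with $\delta\to0$ play the role of asymptotic bounds in this setting.

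### 2.1 Framework examples

- Let $\pi_0$ be physicians advised by a neural network, and let $\pi$ be the same physicians advised by an independently trained ensemble. The seed governs initialization and batch order.
- Let $\pi_0$ be hotline screeners advised by a model fit to a random split of an archive, and let $\pi$ use a model fit to the whole archive. The seed is the split, so the learner may be deterministic.
- Let $\pi_0$ use a score fit to one sample, and let $\pi$ refit it after adding a second sample. Suppose the pooled training records are exchangeable and independent of the audited cases. Given the pool, the first sample is a uniformly random subset.

## 3 Methodology

We construct effective propensities in § 3.1, derive regret bounds in § 3.2, and characterize point identification in § 3.3. All proofs are in Appendix A.1.

### 3.1 Effective propensities

A natural first attempt weights case $i$ by $1/P(s_i=1)$. This can fail completely. If one fair coin sets every $s_i$, each case has propensity $1/2$, but half of all deployments never show the proposed recommendation. We need to separate the randomness shared by many cases from the randomness that averages out.

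Fix an integer $K\ge1$. Put $m=\lceil K/\eta\rceil$ and $\mathcal G=\{j/(2m^2):0\le j\le2m^2\}$. For $p\in\mathcal G^n$ and $\tau\in\mathcal G$, define the residual
$$r_\tau=(s-p)\,1\{p\le\tau\}.$$

For a finite set $\mathcal H\subset[-1,1]^n$, the routine $\mathrm{Cal}(s,\mathcal H)$ starts at $p=0$. While some $h\in\mathcal H$ and $\tau\in\mathcal G$ have $|\langle r_\tau,h\rangle|>1/m$, it takes the first such pair and sets
$$p\leftarrow p+m^{-1}\operatorname{sign}(\langle r_\tau,h\rangle)\,h\,1\{p\le\tau\}.$$
After each update, it clips $p$ to $[0,1]$ and rounds to the nearest grid point.

**Algorithm 1.**

1. Draw $t$ uniformly from $\{1,\dots,K\}$, and let $\mathcal H$ contain only the all-ones vector.
2. Repeat $t-1$ times: rerun the pipeline, apply $\mathrm{Cal}$ to the rerun's agreement vector, and add all of its final residuals $r_\tau$ to $\mathcal H$.
3. Return $p=\mathrm{Cal}(s,\mathcal H)$ for the deployed agreement vector $s$.

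The algorithm does not use the log. Let $\Phi$ be the set of nonincreasing functions $\phi:\mathcal G\to[0,1/\eta]$ with $v\phi(v)\le1$ for all $v$. It contains the clipped inverse propensity weights. Define the imbalance of a vector $x$ by
$$e(x)=\max_{\phi\in\Phi}\,|\langle(s-p)\phi(p),x\rangle|.$$

**Theorem 3.1.** *Under Assumption 1, for every pipeline, Algorithm 1 takes time $n\cdot\mathrm{poly}(m)$ apart from the reruns, and:*

*(a) For every fixed $x\in\mathbb R^n$, $\ \mathbb E\,e(x)^2\le 3\kappa\langle x,x\rangle/(\eta K)$.*

*(b) Given $t$ and the reruns, $p$ takes at most $(2m)^{10m^2}$ values as $s$ ranges over $\{0,1\}^n$.*

Part (a) says that $p$ balances any fixed attribute of the cases, measured or not. Part (b) says that $p$ uses a number of bits about the deployed model that does not grow with $n$. Either property alone is easy: $p=s$ has the first, and the marginal propensity has the second. Sharp bounds require both.

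### 3.2 Valid and sharp regret bounds

Define
$$o^+=sO,\qquad o^-=s(1-O)+(1-s)(D-O).$$
In a clean log, $o_i^+=1$ shows that $T_iY_i=1$, and $o_i^-=1$ shows that $T_iY_i=0$. For $1\le\lambda\le1/\eta$, let
$$w_\lambda(v)=\min\{\lambda,1/v\},\qquad w'_\lambda(v)=\frac{(1-\lambda v)_+}{1-v},$$
with $w_\lambda(0)=\lambda$ and $w_\lambda'(1)=0$. Set
$$W_\lambda=s\,w_\lambda(p)+(1-s)\,w'_\lambda(p),\qquad L(o)=\max_{1\le\lambda\le1/\eta}\big(\langle o,W_\lambda\rangle-\lambda\eta\big)_+.$$
For $\alpha\in(0,1)$, our audit reports
$$I=\Big[\langle O\rangle-1+L(o^-)-3\varepsilon,\ \ \langle O\rangle-L(o^+)+3\varepsilon\Big],\qquad \varepsilon=\sqrt{\frac{3\kappa}{\alpha\eta K}}. \tag{3}$$

**Theorem 3.2.** *Let Assumption 1 hold and put $N=(2m)^{14m^2}$. For every pipeline and every world:*

*(a) (Validity) However the admissible log is chosen, $\Delta\in I$ with probability at least $1-\alpha$.*

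*(b) (Sharpness) Suppose that $n\ge K$, $\varepsilon\le1$ and the log is clean. For every $\delta$-valid audit $J$, with probability at least $1-2\alpha-2\kappa N\delta$,*
$$I\subseteq J+[-10\varepsilon,10\varepsilon].$$

The number $N$ is large, but it depends on neither $n$ nor the pipeline. Along any sequence of problems with $K,\eta,\kappa$ fixed, the term $2\kappa N\delta$ therefore disappears for every competitor with $\delta\to0$. The comparison holds for both endpoints and in each world, even if $J$ was designed for that world.

Intuitively, each endpoint is nearly attained by a second world that changes the cases with the lowest effective propensities. That world depends on the deployed model only through a bounded number of bits, so a reliable audit cannot dismiss it as a coincidence.

The next result shows that the dependence of $\varepsilon$ on $K$, $\eta$ and $\kappa$ cannot be improved.

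**Theorem 3.3.** *Let $\eta\le1/100$, $\alpha\le1/20$ and $K\ge\kappa/\eta$, and let $n$ be a sufficiently large multiple of 4. Consider an audit that sees only the log, the two models' recommendations, and the recommendations of $K$ reruns. Suppose it has coverage $1-\alpha$ for every pipeline under Assumption 1. Then for some pipeline, world and $Q\le\kappa P$, its width on the clean log is at least*
$$\frac15+\frac1{300}\sqrt{\frac{\kappa}{\eta K}}$$
*with probability at least $1/3$. The same pipeline has a $(10\eta\sqrt n)^{-1}$-valid audit of width $1/5+2n^{-1/4}$.*

At a fixed confidence level of at least 95%, order $\kappa/(\eta\varepsilon^2)$ reruns are thus necessary and sufficient to come within a small $\varepsilon$ of the sharp bounds.

### 3.3 Which pipelines identify the regret?

Define the *blind spot probability*
$$q(f,\eta)=\max_{|B|\ge fn}P\big(|B\cap S|\le\eta n\big),$$
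where $B$ ranges over fixed sets of cases and an empty maximum is zero. It is large when a random run often contradicts $g$ on almost all of some fixed large group.

Consider a sequence of problems with $n\to\infty$ and $\omega\sim P$. We call the regret *robustly point identified* if every $f>0$ admits a tolerance $\eta>0$ and $\delta_n$-valid audits with two properties. First, $\delta_n\to0$. Second, the probability that their width on the clean log exceeds $f$ tends to zero uniformly over worlds.

**Theorem 3.4.** *Let Assumption 1 hold and let $f>0$.*

*(a) Under the conditions of Theorem 3.2(b), $I$ has width at most $f+20\varepsilon$ with probability at least $1-2\alpha-\kappa N^2q(f,2\eta)$.*

*(b) There is a world in which every $\delta$-valid audit has width at least $f$ on the clean log with $P$-probability at least $q(f,\eta)-2\delta$.*

*(c) The regret is robustly point identified if and only if, for every $f>0$, some $\eta>0$ has $q_n(f,\eta)\to0$. In that case, (3) provides the required audits.*

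Blind spots are therefore the only obstruction. No further condition on the dependence between cases is needed. We next relate them to two familiar quantities. The *churn* of a pipeline is the fraction of cases on which two independent runs disagree.

**Proposition 3.5.**

*(a) Suppose that $P(s_i=1)\ge p_0>0$ for all $i$, and that the churn has standard deviation $\varsigma$. For $\eta<p_0f$,*
$$q(f,\eta)\le\frac{\varsigma}{2(p_0f-\eta)^2}.$$
*In particular, if $g$ is the majority vote of the pipeline under $P$ and $\varsigma\to0$, the regret is robustly point identified.*

*(b) Suppose that all models $f_\omega$ lie in a class of VC dimension $d$. On a clean log, with $P$-probability at least $1-2\mathrm e(d+1)(2\mathrm e/\eta)^d\delta$, a $\delta$-valid audit improves neither endpoint of (2) by more than $\eta$.*

Part (a) allows runs to disagree often, provided that the rate of disagreement is stable. Part (b) shows that, for audits with vanishing error, any larger gain over (2) requires model capacity to grow.

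## 4 Worked examples

We evaluate the criterion analytically for three pipelines.

**Retraining on more data.** Let $g$ be the nearest-neighbor classifier on an archive, with ties broken in a fixed order. Let $f_\omega$ use each archive record independently with probability $1/2$. Suppose no record is nearest to more than $n/d$ cases. The models agree on a case whenever its nearest record is kept.

For $|B|\ge8\eta n$, the quantity $|B\cap S|/n$ thus dominates a sum of independent terms in $[0,1/d]$ with mean at least $4\eta$. Chernoff's inequality gives $q(8\eta,2\eta)\le\exp(-\eta d/2)$.

**Averaging out Gaussian training noise.** Let $f_\omega$ threshold $\mu_i+G_i$ and let $g$ threshold $\mu_i$. Here $G$ is centered Gaussian with positive variances and correlation matrix $\Sigma$. Put $d=n/\lambda_{\max}(\Sigma)$. For isotropic noise in the weights of a linear model, with isotropic normalized features, this is the number of features.

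Standardize each $G_i$ and choose its sign so that $G_i>0$ implies agreement. Let $|B|=fn\ge14\eta n$. Then
$$\frac{|B\cap S|}{n}\ge\frac1n\sum_{i\in B}\min\{1,(G_i)_+\}.$$
The right side has mean at least $0.3f$ and is a $\sqrt{f/d}$-Lipschitz function of a standard Gaussian vector. Since $2\eta\le0.15f$, Gaussian concentration gives $q(14\eta,2\eta)\le\exp(-\eta d/7)$.

In both examples, Theorem 3.4(a) gives width $O(\eta+\varepsilon)$ with probability approaching at least $1-2\alpha$ once $\eta d$ is large relative to $m^2\log m+\log\kappa$. The worst-case interval (2) can have constant width in both.

**A subgroup with one random coefficient.** Suppose a subgroup of mass $f$ receives a common recommendation determined by one symmetric random coefficient, while $g$ is constant on it. Each member has marginal propensity $1/2$, but $q(f,0)\ge1/2$. The regret is not robustly point identified, however large $n$ is.

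## 5 Discussion

A deployed deterministic model can contain an experiment on its own replacement. Using it requires the training code, the training data, and a record of how the deployed run was chosen. This gives regulators a statistical reason to ask that these be retained.

The results have limits:

- They do not cover a status quo with no trained model, or a proposed model fine-tuned from the deployed one.
- Sharpness concerns $\Delta$. The magnitude of the FNR regret also depends on the prevalence $\langle Y\rangle$.
- Sharpness is relative to audits that tolerate the same $\eta>0$ and have error probability far below $\alpha$. At the same level $\alpha$, shorter intervals may exist.
- The constants are conservative, and we have not tested the method on data.

## 6 Related work

Guerdan et al. [2023, 2024] introduce the comparison problem and the cancellation in (2), building on Rambachan et al. [2022]. Their instruments vary from case to case. Ben-Michael et al. [2024], Chen and Oberst [2025] and Zhang et al. [2026] evaluate model-assisted decisions using randomized trials. Wager et al. [2014] add noise to live predictions, and Lee et al. [2026] build a field experiment around the multiplicity of equally accurate models. Our audit needs no intervention after training.

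Narita and Yata [2021] identify local effects at the decision boundary of a deterministic algorithm under continuity conditions. Mendler-Dünner et al. [2022] obtain identification from randomized predictions, or from overparameterized or discrete predictors together with structural assumptions on outcomes. Jordan [2024] finds that standard neural network runs make nearly independent errors across test cases. This suggests that the stable churn in Proposition 3.5(a) can occur in practice.

Simulating an assignment process is an established device in design-based inference [Aronow and Samii, 2017, Borusyak and Hull, 2023], where consistency rests on conditions that limit dependence. The closest general framework is that of Chen, Valiant and Valiant [2020], who allow arbitrary designs and worst-case outcomes. With a number of draws polynomial in $n$, they approximate the worst-case squared error of the best weighted-sum estimator within a factor $\pi/2$. They ask which properties of a design permit vanishing error. Theorem 3.4 answers a corruption-tolerant version of that question for our target. To our knowledge, Theorem 3.2 is the first result to give sharp endpoints for arbitrary designs from a number of draws independent of $n$.

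Several tools are borrowed. The routine $\mathrm{Cal}$ is the boosting argument behind weak regularity and multicalibration [Frieze and Kannan, 1999, Hébert-Johnson et al., 2018]. Removing dependence by revealing a random amount of information recalls the pinning lemma [Montanari, 2008, Raghavendra and Tan, 2012]. Clipped weights are standard [Ionides, 2008], and the union bound in the sharpness proof is a description-length argument [Dwork et al., 2015]. The two parts of Proposition 3.5 adapt ideas of Chung et al. [1989] and Lovász and Szegedy [2010].

## References

P. Aronow and C. Samii. Estimating average causal effects under general interference. *Annals of Applied Statistics*, 2017.

E. Ben-Michael, D. J. Greiner, M. Huang, K. Imai, Z. Jiang, and S. Shin. Does AI help humans make better decisions? arXiv:2403.12108, 2024.

K. Borusyak and P. Hull. Nonrandom exposure to exogenous shocks. *Econometrica*, 2023.

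J. M. Chen and M. Oberst. Just trial once: Ongoing causal validation of machine learning models. arXiv:2502.09467, 2025.

J. Y. Chen, G. Valiant, and P. Valiant. Worst-case analysis for randomly collected data. *NeurIPS*, 2020.

F. Chung, R. Graham, and R. Wilson. Quasi-random graphs. *Combinatorica*, 1989.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.

A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

L. Guerdan, A. Coston, Z. S. Wu, and K. Holstein. Policy comparison under unmeasured confounding. *RegML Workshop at NeurIPS*, 2023.

L. Guerdan, A. Coston, K. Holstein, and Z. S. Wu. Predictive performance comparison of decision policies under confounding. *ICML*, 2024.

D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 1995.

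U. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.

E. Ionides. Truncated importance sampling. *Journal of Computational and Graphical Statistics*, 2008.

K. Jordan. On the variance of neural network training with respect to test sets and distributions. *ICLR*, 2024.

H. Lee, AJ Alvero, R. Kizilcec, and T. Joachims. Does algorithmic uncertainty sway human experts? arXiv:2602.00241, 2026.

L. Lovász and B. Szegedy. Regularity partitions and the topology of graphons. In *An Irregular Mind*, 2010.

C. Mendler-Dünner, F. Ding, and Y. Wang. Anticipating performativity by predicting from predictions. *NeurIPS*, 2022.

A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

Y. Narita and K. Yata. Algorithm as experiment. arXiv:2104.12909, 2021.

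P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

A. Rambachan, A. Coston, and E. Kennedy. Counterfactual risk assessments under unmeasured confounding. arXiv:2212.09844, 2022.

E. Tabassi. Artificial intelligence risk management framework (AI RMF 1.0). NIST, 2023.

S. Wager, N. Chamandy, O. Muralidharan, and A. Najmi. Feedback detection for live predictors. *NeurIPS*, 2014.

J. Zhang, E. Skalnes, J. M. Chen, and M. Oberst. Bounding the causal impact of ML-assisted decision-making via counterfactual correctness. arXiv:2607.21806, 2026.

## A Appendix

### A.1 Omitted results and proofs

We first prove Theorem 3.1.

*Proof.* An update direction has entries in $[-1,1]$ and inner product greater than $1/m$ with $s-p$. The update therefore lowers $\langle(s-p)^2\rangle$ by more than $2/m^2-1/m^2=1/m^2$. Clipping cannot raise this quantity. Rounding moves each coordinate by at most $1/(4m^2)$, so it adds at most $1/(2m^2)$. Hence $\mathrm{Cal}$ stops within $2m^2$ updates.

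We have $|\mathcal G|\le3m^2$ and $|\mathcal H|\le K|\mathcal G|$, which gives the running time. Given $\mathcal H$, the output is determined by the sequence of chosen triples $(h,\tau,\text{sign})$. Including the option to stop, each step has at most $18Km^4+1\le(2m)^5$ possibilities. This proves (b).

For (a), run step 2 of the algorithm $K$ times, obtaining $(s^j,p^j)$ and residuals $r^j_\tau$ for $j\le K$. By the stopping rule, for all $j\ne l$ and all $\tau,\tau'$,
$$|\langle r^j_\tau\rangle|\le1/m,\qquad|\langle r^j_\tau,r^l_{\tau'}\rangle|\le1/m.$$
Every nonnegative nonincreasing function $\phi$ on $\mathcal G$ is a nonnegative combination of the functions $1\{\cdot\le\tau\}$, with coefficients summing to $\phi(0)$.

Choose any $\phi_1,\dots,\phi_K\in\Phi$ and let $R^j=(s^j-p^j)\phi_j(p^j)$. For $j\ne l$,
$$|\langle R^j,R^l\rangle|\le\frac1{\eta^2m}\le\frac1{\eta K}.$$
For the diagonal, use $(s-p)^2\le(s-p)+p+p^2$ and expand $\phi_j^2$ in thresholds. Since $v\phi_j(v)^2\le1/\eta$ and $v^2\phi_j(v)^2\le1$,
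$$\langle R^j,R^j\rangle\le\frac1{\eta K}+\frac1\eta+1.$$
The Gram matrix of the $R^j$ thus has absolute row sums at most $3/\eta$. Its largest eigenvalue obeys the same bound, so
$$\sum_{j=1}^K\langle R^j,x\rangle^2\le\frac3\eta\langle x,x\rangle.$$

This holds for every realization and every choice of the $\phi_j$, so we may take each $\phi_j$ to maximize its term. If the deployed seed has law $P$, then $(s,p)$ has the law of $(s^t,p^t)$ with $t$ uniform. This proves (a) for $Q=P$. The deployed seed is independent of $t$ and the reruns, so replacing $P$ by $Q$ multiplies the bound by at most $\kappa$. ∎

**Notation for the two endpoints.** Let $y=TY$, and let $a_i^-=D_i(1-Z_i')(1-Y_i)$ indicate a negative label that is revealed under disagreement. Note that $a^-\le1-y$. Define
$$(x,a,o)=(y,0,o^+)\ \text{ on side }+,\qquad (x,a,o)=(1-y,a^-,o^-)\ \text{ on side }-.$$
On either side, put $b=x-a$ and $c=a+pb$. A clean log has $o=a+sb$.

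The binary vectors $y$, $a^-$ and $1-y-a^-$ sum to 1. Let $E$ be the event that all three have imbalance at most $\varepsilon$. By Theorem 3.1(a), their squared imbalances have expected sum at most $3\kappa/(\eta K)=\alpha\varepsilon^2$. Hence $\Pr(E)\ge1-\alpha$.

Let $H(\lambda)=\langle x,\min\{1,\lambda c\}\rangle$. We have $vw_\lambda(v)=\min\{1,\lambda v\}$ and $vw_\lambda(v)+(1-v)w'_\lambda(v)=1$. For a clean log, it follows that
$$\langle o,W_\lambda\rangle-H(\lambda)=\big\langle a,(s-p)(w_\lambda(p)-w'_\lambda(p))\big\rangle+\big\langle b,(s-p)w_\lambda(p)\big\rangle.$$
Both $w_\lambda$ and $w'_\lambda$ belong to $\Phi$. So on $E$, for a clean log,
$$|\langle o,W_\lambda\rangle-H(\lambda)|\le3\varepsilon\qquad\text{for all }\lambda\in[1,1/\eta]. \tag{4}$$

**Lemma A.1.** *Under the conditions of Theorem 3.2(b), each side has a random list of at most $N$ subsets of $\{i:x_i=1\}$. The pair of lists is independent of the deployed seed. With probability at least $1-2\alpha$, each list contains a set $B$ with*
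$$\langle o,1_B\rangle\le\eta,\qquad\langle x-1_B\rangle\le L(o)+7\varepsilon. \tag{5}$$

*Proof.* We first find a fractional set. Consider vectors
$$\psi=x\chi(c),\qquad\chi(v)=1\{v<\tau\}+\beta1\{v=\tau\},$$
with $\tau\in\mathcal G$ and $\beta\in[0,1]$. We claim that on $E$ one of them satisfies
$$\langle o,\psi\rangle\le\eta,\qquad\langle x-\psi\rangle\le L(o)+4\varepsilon. \tag{6}$$

If $\langle o\rangle\le\eta$, take $\tau=\beta=1$, so that $\psi=x$. Otherwise choose $\tau,\beta$ with $\langle o,\psi\rangle=\eta$, and put $\lambda=1/\max\{\tau,\eta\}$. Then $\lambda\chi\in\Phi$ and $\langle o-c,\psi\rangle=\langle b,(s-p)\chi(p)\rangle$. Hence
$$\lambda\langle c,\psi\rangle\ge\lambda\eta-\varepsilon.$$

Case 1: $\tau\ge\eta$. Checking $c_i<\tau$, $c_i=\tau$ and $c_i>\tau$ separately gives $x-\psi=x\min\{1,\lambda c\}-\lambda c\psi$. By (4),
$$\langle x-\psi\rangle\le H(\lambda)-\lambda\eta+\varepsilon\le L(o)+4\varepsilon.$$

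Case 2: $\tau<\eta$. Here $\lambda\eta=1$, and $\lambda c\le1$ on the support of $\psi$. Thus $\langle\psi\rangle\ge1-\varepsilon$, so $\langle x-\psi\rangle\le\varepsilon$. This proves (6).

Next, let $\psi'$ be $(1-\varepsilon)\psi$ rounded down to $\mathcal G$. Then $\langle\psi-\psi'\rangle\le\varepsilon+1/(2m^2)\le2\varepsilon$. Draw $\xi_1,\dots,\xi_n$ uniformly from $[0,1]$, independently of each other and of everything else, and put $B=\{i:\xi_i<\psi_i'\}$.

Conditionally on everything but $\xi$, the variable $\langle o,1_B\rangle$ has mean at most $(1-\varepsilon)\eta$ and variance at most $\eta/n$. The variable $\langle1_B\rangle$ has mean $\langle\psi'\rangle$ and variance at most $1/(4n)$. Chebyshev's inequality and $n\ge K$ give
$$\Pr\big(\langle o,1_B\rangle>\eta\big)\le\frac1{n\eta\varepsilon^2}\le\frac\alpha3,\qquad \Pr\big(\langle1_B\rangle<\langle\psi'\rangle-\varepsilon\big)\le\frac\alpha{12}.$$
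Outside these events, (6) implies (5). The total failure probability over $E$ and both sides is at most $\alpha+5\alpha/6$.

Finally, fix the world, $t$, the reruns and $\xi$. The set $B$ is determined by $p$, $\tau$ and the rounded value of $(1-\varepsilon)\beta$. List the sets arising from all possible values of these three. By Theorem 3.1(b), there are at most $(2m)^{10m^2}\cdot9m^4\le N$. ∎

We now prove Theorem 3.2.

*Proof.* (a) Since $0\le W_\lambda\le\lambda$, changing $\eta n$ records changes $\langle o,W_\lambda\rangle$ by at most $\lambda\eta$. Also $H(\lambda)\le\langle x\rangle$. By (4), on $E$ every admissible log satisfies
$$L(o^+)\le\theta+3\varepsilon,\qquad L(o^-)\le1-\theta+3\varepsilon.$$
Together these say that $\Delta\in I$.

(b) Associate an alternative world with each listed set $B$ from Lemma A.1.

- On side $+$, set $D_i(Z_i')=0$ for $i\in B$.
- On side $-$, set $Y_i=D_i(Z_i')=1$ for $i\in B$.

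In both cases $x$ becomes $x-1_B$. The clean record of $i\in B$ changes only if $s_i=1$ or $a_i=1$, that is, only if $o_i=1$. So whenever $\langle o,1_B\rangle\le\eta$, the actual log is admissible for the alternative world.

Condition on the lists. For each alternative world, consider the rule that outputs the actual log when it is admissible, and that world's own clean log otherwise. By $\delta$-validity and $Q\le\kappa P$, the probability that the actual log is admissible and $J$ misses that world's regret is at most $\kappa\delta$. There are at most $2N$ alternative worlds.

By (5), with probability at least $1-2\alpha-2\kappa N\delta$, the interval $J$ therefore contains a point at least $\langle O\rangle-L(o^+)-7\varepsilon$ and a point at most $\langle O\rangle-1+L(o^-)+7\varepsilon$. Comparing with (3) finishes the proof. ∎

We now prove Theorem 3.3.

*Proof.* Put $\rho=10\eta$, $M=\lceil10K/\kappa\rceil$ and $\vartheta=(M\rho)^{-1/2}$. Then $\rho\le1/10$ and
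$$\sqrt{\kappa/(110\eta K)}\le\vartheta\le1/10.$$
Take $g\equiv1$ and $D_i(z)=z$. The clean log is $(s,sY)$ and $\theta=\langle Y\rangle$. We view audits as intervals for $\theta$, and draw the pipeline and world at random.

*The pipeline.* Split the cases into two equal blocks. For $i$ in the second block and $1\le j\le M$, draw $C_{ij}\sim\mathrm{Bern}(\rho)$ independently. Set $C_{ij}=0$ in the first block and for $j=0$.

A run picks each type $j\in\{1,\dots,M\}$ with probability $1/(10K)$, and type 0 otherwise. It sets $s_i$ to the maximum of $C_{ij}$ and a fresh $\mathrm{Bern}(\rho)$ variable. Let $Q$ be $P$ conditioned on a nonzero type. Its density is at most $10K/M\le\kappa$.

An audit that knows $C$ and the deployed type faces independent observations with known propensities of at least $\rho$. The inverse propensity estimate has variance at most $1/(n\rho)$, and corruption moves it by at most $\eta/\rho=1/10$. The interval of radius $1/10+n^{-1/4}$ around it is therefore $(\rho\sqrt n)^{-1}$-valid.

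*The world.* Give exactly half of the first block the label 1. Draw a uniform phase $\zeta\in[0,2\pi)$ and independent uniform signs $\sigma_1,\dots,\sigma_M$. In the second block, draw labels independently with
$$\Pr(Y_i=1\mid C,\zeta,\sigma)=\tfrac12+\tfrac12\sin\Big(\zeta+\vartheta\sum_{j=1}^M\sigma_jC_{ij}\Big).$$
Write $z(v)=1-v+v\exp(\mathrm i\vartheta)$ and $\gamma(v)=\arg z(v)$. Given $(\zeta,\sigma)$, the target $\theta$ has variance at most $1/n$ and mean
$$\theta_*=\tfrac12+\tfrac A4\sin u,\qquad A=|z(\rho)|^M,\qquad u=\zeta+\gamma(\rho)\sum_j\sigma_j.$$
Since $|z(\rho)|^2\ge1-\rho\vartheta^2=1-1/M$, we have $A\ge1/2$.

*Uncertainty from corruption.* Flip the labels of a fixed set of $\lfloor(1/10-n^{-1/4})n\rfloor$ positives in the first block, or of as many negatives. With probability $1-o(1)$, either change affects at most $\eta n$ records. The audit must cover both resulting worlds. Hence, with probability at least $1-2\alpha-o(1)$, it contains
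$$[\theta_*-\ell_n,\ \theta_*+\ell_n],\qquad\ell_n=1/10-3n^{-1/4}. \tag{7}$$
The $o(1)$ terms do not depend on the audit.

*Uncertainty from an unseen type.* With probability at least $9/10$, the deployed type $j$ appears in no rerun. Condition on any such configuration of types. Given $(\zeta,\sigma)$, the data for second-block cases are independent and identically distributed.

Given $s_i=1$, the entry $C_{ij}$ is $\mathrm{Bern}(\rho')$ with $\rho'=1/(2-\rho)$. It is independent of the other entries and of the reruns. Averaging over it shows that the law of the data depends on $(\zeta,\sigma_j)$ only through $\zeta+\sigma_j\gamma(\rho')$. The map
$$(\zeta,\sigma_j)\mapsto\big(\zeta+2\sigma_j\gamma(\rho')\bmod 2\pi,\ -\sigma_j\big)$$
therefore preserves both the prior and the conditional law of the data.

This map replaces $u$ by $u+2\sigma_j\gamma_0$, where $\gamma_0=\gamma(\rho')-\gamma(\rho)$. We have $\vartheta/2\le\gamma(\rho')\le\vartheta$ and $0\le\gamma(\rho)\le\rho\vartheta/(1-\rho)\le\vartheta/9$. So $\gamma_0\in[\vartheta/3,\vartheta]$. The image $\theta_*'$ of $\theta_*$ satisfies
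$$|\theta_*'-\theta_*|=\tfrac A2\,|\cos(u+\sigma_j\gamma_0)|\,\sin\gamma_0.$$
The cosine has absolute value at least $1/2$ with probability $2/3$. In that case $|\theta_*'-\theta_*|\ge\vartheta/25$.

By invariance, the probability that the type is unseen and the audit fails to contain (7) centered at $\theta_*'$ is also at most $2\alpha+o(1)$. Thus, with probability at least
$$\tfrac9{10}\cdot\tfrac23-4\alpha-o(1)\ge\tfrac13,$$
the width is at least $2\ell_n+\vartheta/25$. For large $n$, this exceeds the stated bound. Averaging over the prior yields a fixed pipeline and world. ∎

We now prove Theorem 3.4.

*Proof.* (a) Let $B^+$ and $B^-$ satisfy (5) on the two sides, and let $B$ be their disjoint union. On each side, $o_i=1$ whenever $x_i=s_i=1$. So $|B\cap S|\le2\eta n$. Adding the two bounds in (5) gives
$$|B|/n\ge1-L(o^+)-L(o^-)-14\varepsilon.$$
If $I$ has width greater than $f+20\varepsilon$, it follows that $|B|\ge fn$. The set $B$ belongs to a list of at most $N^2$ sets that is independent of the deployed seed. A union bound gives the claim.

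(b) Let $B$ attain $q(f,\eta)$. Take the world in which all labels and decisions are zero. Form a second world by setting $Y_i=D_i(Z_i')=1$ on $B$. When $|B\cap S|\le\eta n$, the first world's clean log is admissible for both. Their regrets differ by at least $f$, and each is missed with probability at most $\delta$.

(c) Necessity follows by applying (b) to audits whose width is at most $f/2$ with probability tending to one.

For sufficiency, choose $\eta$ with $q_n(f/2,2\eta)\to0$. Let $K\to\infty$ slowly enough that $K\le n$ and $N^2q_n(f/2,2\eta)\to0$. With $\kappa=1$ and $\alpha=K^{-1/2}$, we have $\varepsilon\to0$. Part (a) and Theorem 3.2(a) give the required audits. ∎

Finally, we prove Proposition 3.5.

*Proof.* (a) Let $s,s'$ come from independent runs, and let $u,u'$ be their centered versions. The churn equals $\langle s\rangle+\langle s'\rangle-2\langle s,s'\rangle$. This is a constant, plus a linear term in $u$, plus a linear term in $u'$, minus $2\langle u,u'\rangle$. These terms are uncorrelated, so $4\,\mathbb E\langle u,u'\rangle^2\le\varsigma^2$. By Cauchy–Schwarz,
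$$\operatorname{Var}\langle s,1_B\rangle=\frac1{n^2}\sum_{i,j\in B}\mathbb E u_iu_j\le\Big(\frac1{n^2}\sum_{i,j}(\mathbb E u_iu_j)^2\Big)^{1/2}=\big(\mathbb E\langle u,u'\rangle^2\big)^{1/2}\le\frac\varsigma2.$$
For $|B|\ge fn$, the mean of $\langle s,1_B\rangle$ is at least $p_0f$. Chebyshev's inequality gives the bound. The majority vote has $p_0=1/2$, so the last claim follows from Theorem 3.4(c).

(b) Since $g$ is fixed, the possible agreement vectors form a class of VC dimension at most $d$. By Haussler [1995], such a class has a cover of at most $\mathrm e(d+1)(2\mathrm e/\eta)^d$ binary vectors, with each $s$ satisfying $\langle|s-s^\circ|\rangle\le\eta$ for some $s^\circ$ in the cover.

On each side, list the sets with $1_B=b(1-s^\circ)$ as $s^\circ$ ranges over the cover. For an $s^\circ$ within $\eta$ of the deployed $s$,
$$\langle o,1_B\rangle=\langle sb(1-s^\circ)\rangle\le\eta,\qquad\langle x-1_B\rangle=\langle a+s^\circ b\rangle\le\langle o\rangle+\eta.$$
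Apply the argument for Theorem 3.2(b) to these lists, with $Q=P$. With the stated probability, the audit contains a point at least $\langle O\rangle-\langle o^+\rangle-\eta$ and a point at most $\langle O\rangle-1+\langle o^-\rangle+\eta$. These are the endpoints of (2), each moved inward by $\eta$. ∎
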